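# Policy search by dynamic programming: a proof from one inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Bagnell, Kakade, Ng and Schneider for Policy Search by Dynamic Programming. We show that it follows, with the original hypotheses and constants, by evaluating the inequality that defines the algorithm along a trajectory of the reference policy and adding over time. The proof needs no preliminary formula for the difference of two values, no interpolating policies, and no recursion for the value of the reference policy. It also gives a slightly sharper bound, which we show is attained.

## 1 Introduction

Policy Search by Dynamic Programming (PSDP) [1, 2] builds a policy backwards in time, choosing each decision rule to do well on states drawn from a given base distribution. Its main guarantee says that the result competes with every policy in the class whose state distributions are near the base distributions. The standard proof has two stages. It derives an exact expression for the difference between two policies' values (the performance difference identity; cf. [3, 2]), and then estimates that expression.

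In this paper, we show that a single stage is enough. After a change of distribution, the condition defining PSDP already says that the learned value pays for the reference policy's next reward and for the learned value one step later, up to a small error. Adding these inequalities proves the theorem.

The known proofs are short, and the saving is correspondingly modest. It comes from removing intermediate steps and objects, and we do not claim a new technique: adding one-step inequalities is the classical verification argument of dynamic programming (e.g., [4], and [7] for a version with errors). We compare the proofs at the end of Section 3.

## 2 Preliminaries

We use the setting of [1]. An MDP has states $S$, actions $A$, a start state $s_0$, next-state distributions $P_{sa}$, and rewards $R:S\to[0,1]$. Fix a horizon $T$ and a class $\Pi$ of decision rules $S\to A$. A *non-stationary policy* $\pi=(\pi_0,\ldots,\pi_{T-1})\in\Pi^T$ uses the rule $\pi_t$ at time $t$. Its value from time $t$ on is

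$$V_{\pi_t,\ldots,\pi_{T-1}}(s)=\tfrac1T\,\mathrm E\big[R(s_t)+\cdots+R(s_{T-1})\mid s_t=s;\ \pi_t,\ldots,\pi_{T-1}\big]\in[0,1].$$

For the policy $\pi$ produced by the algorithm we shorten this to $V_t(s)$, so that $V_0=V_\pi$ and $V_T=0$. Conditioning on the first transition gives, for any rule $\pi'$,

$$V_{\pi',\pi_{t+1},\ldots,\pi_{T-1}}(s)=\tfrac1T R(s)+\mathrm E_{s'\sim P_{s\pi'(s)}}[V_{t+1}(s')]. \tag{1}$$

## 3 The Policy Search Algorithm

The algorithm receives base distributions $\mu=(\mu_0,\ldots,\mu_{T-1})$ on $S$. Informally, $\mu_t$ is a guess at where a good policy will be at time $t$.

**Algorithm 1 (PSDP [1, 2])** *For $t$ from $T-1$ down to $0$, with the later rules fixed, let $\pi_t$ be a rule $\pi'\in\Pi$ maximizing $\mathrm E_{s\sim\mu_t}[V_{\pi',\pi_{t+1},\ldots,\pi_{T-1}}(s)]$.*

To measure the quality of the guess, take a reference policy $\pi_{\rm ref}$ started at $s_0$, and let $\mu_{\pi_{\rm ref},t}$ be the distribution of its state at time $t$. The mismatch at time $t$ and the average **variational distance** are¹

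$$\delta_t=\sum_{s\in S}|\mu_t(s)-\mu_{\pi_{\rm ref},t}(s)|,\qquad d_{\rm var}(\mu,\mu_{\pi_{\rm ref}})=\frac1T\sum_{t=0}^{T-1}\delta_t .$$

The following is Theorem 1 of [1]. It allows an error of $\varepsilon$ in each maximization.

**Theorem 1 (Performance Guarantee)** *Suppose that $\pi\in\Pi^T$ satisfies, for all $0\le t<T$ and all $\pi'\in\Pi$,*

$$\mathrm E_{s\sim\mu_t}[V_t(s)]+\varepsilon\ \ge\ \mathrm E_{s\sim\mu_t}[V_{\pi',\pi_{t+1},\ldots,\pi_{T-1}}(s)]. \tag{2}$$

*Then every $\pi_{\rm ref}\in\Pi^T$ satisfies*

$$V_\pi(s_0)\ \ge\ V_{\pi_{\rm ref}}(s_0)-T\varepsilon-T\,d_{\rm var}(\mu,\mu_{\pi_{\rm ref}}).$$

**Proof.** Let $s_0,\ldots,s_T$ be the random trajectory of $\pi_{\rm ref}$. In (2), take $\pi'=\pi_{{\rm ref},t}$ and replace $\mu_t$ by the distribution of $s_t$. The two integrands differ by at most $1$ at each state, so by the triangle inequality the replacement costs at most $\delta_t$. Writing the right side using (1), we get

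$$\mathrm E[V_t(s_t)]+\varepsilon+\delta_t\ \ge\ \tfrac1T\,\mathrm E[R(s_t)]+\mathrm E[V_{t+1}(s_{t+1})]. \tag{3}$$

Add over $t=0,\ldots,T-1$. The terms in $V_1,\ldots,V_{T-1}$ cancel, $V_T=0$, and the rewards total $V_{\pi_{\rm ref}}(s_0)$, leaving $V_\pi(s_0)+T\varepsilon+\sum_t\delta_t\ge V_{\pi_{\rm ref}}(s_0)$. $\square$

We know of three earlier routes to bounds of this kind. Each has a component that the proof above omits.

- **The performance difference identity.** The proof in [1, 2] adds and subtracts the learned values, shifts an index, and regroups the result into differences of action values. This takes four equalities before the hypothesis is used, and three inequalities on the resulting sum follow. Here the hypothesis is the starting point, and nothing is inserted or regrouped.
- **Interpolating policies.** One can pass from $\pi_{\rm ref}$ to $\pi$ by exchanging one rule at a time, as in the sketch of Proposition 1 in [1] (see also [5]). This introduces $T+1$ policies and splits each return at the switching time. Here only the trajectory of $\pi_{\rm ref}$ is followed.
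- **Error propagation.** For a discounted variant of PSDP, Scherrer [6, Appendix A] derives a recursion for the gap between two value functions and unrolls it through powers of a transition kernel. This uses the comparator's value function and its Bellman equation. Here the comparator's value enters only as the final sum of rewards.

The closest calculation to ours is the proof of the performance difference identity by averaging a Bellman equation over the other policy's state distributions (e.g., [8, Lemma E.9]). Its cancellation is the one in our last sentence, and our change of distribution is the one in [1]. A reader who identifies proofs up to rearrangement should therefore regard ours as a shortened form of the known argument.²

## 4 Instantiations

The proof of Theorem 1 is now complete. In this section we apply the same argument in two further settings, and give an example in which it loses nothing.

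### 4.1 Discrete observation POMDPs

A memoryless rule $\pi'$ sees an observation $o\sim p(\cdot\mid s)$ and takes the action $\pi'(o)$. Equation (1) then holds with $P_{s\pi'(s)}$ replaced by $\sum_o p(o\mid s)P_{s\pi'(o)}$. The proof uses a rule only through its next-state distribution, so it applies unchanged. The same holds for classes of stochastic rules.

### 4.2 Time-varying accuracy

A decision at time $t$ can affect only a fraction $h_t=(T-1-t)/T$ of the rewards, so a late mismatch should cost less than an early one.

**Proposition 1 (Weighted guarantee)** *If (2) holds at each time $t$ with $\varepsilon_t$ in place of $\varepsilon$, then every $\pi_{\rm ref}\in\Pi^T$ satisfies*

$$V_{\pi_{\rm ref}}(s_0)-V_\pi(s_0)\ \le\ \sum_{t=0}^{T-2}(\varepsilon_t+h_t\delta_t). \tag{4}$$

**Proof.** By (1), each integrand in (2) is $R(s)/T$ plus a number in $[0,h_t]$. The two therefore differ by at most $h_t$, and (3) holds with $\varepsilon_t+h_t\delta_t$ in place of $\varepsilon+\delta_t$. At $t=T-1$ they are equal, so no error term is needed. Add over $t$ as before. $\square$

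### 4.3 Two-action MDPs

As reported in [1], Kakade [2] showed that the dependence on $d_{\rm var}$ cannot be improved in the worst case. The following example attains (4) exactly, with the errors prescribed separately at each interior time.

**Proposition 2 (Equality)** *Let $T\ge3$. For $1\le t\le T-2$, let $\varepsilon_t,\delta_t\ge0$ be such that the numbers $p_t=\delta_t+\varepsilon_t/h_t$ sum to at most $1$. For $t\in\{0,T-1\}$, put $\varepsilon_t=\delta_t=p_t=0$. There are a finite two-action MDP, a class $\Pi$, base distributions $\mu$, and policies $\pi,\pi_{\rm ref}\in\Pi^T$ with these accuracies and mismatches for which (4) is an equality.*

**Proof.** The states are $s_0,x_1,\ldots,x_{T-2},y,g,b$. The reward is $1$ at $g$ and $0$ elsewhere, and both $g$ and $b$ are absorbing. The other transitions are as follows.

- Under either action, $s_0$ leads to $x_k$ with probability $p_k$, and to $b$ with the remaining probability.
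- Under either action, $x_k$ leads to $x_{k-1}$ for $k\ge2$.
- At $x_1$, action $a_1$ leads to $g$ and action $a_2$ leads to $b$. At $y$ these outcomes are reversed.

Every policy is thus at $x_1$ at time $t$ with probability $p_t$, and never visits $y$.

Let $\Pi$ consist of the two constant rules. Let $\pi_{\rm ref}$ always take $a_1$, and let $\pi$ always take $a_2$. Form $\mu_t$ from $\mu_{\pi_{\rm ref},t}$ by moving mass $\delta_t/2\le p_t$ from $x_1$ to $y$. The mismatch at time $t$ is then $\delta_t$.

The gain from taking $a_1$ instead of $a_2$ at time $t$, and following $\pi$ afterwards, is $h_t$ at $x_1$, $-h_t$ at $y$, and $0$ elsewhere. Its mean under $\mu_t$ is $h_t(p_t-\delta_t)=\varepsilon_t$, so $\pi$ satisfies (2) with accuracy $\varepsilon_t$. Finally,

$$V_\pi(s_0)=0,\qquad V_{\pi_{\rm ref}}(s_0)=\sum_{t=1}^{T-2}h_tp_t=\sum_{t=0}^{T-2}(\varepsilon_t+h_t\delta_t).\qquad\square$$

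In particular, take $\varepsilon_t=\varepsilon$ at all interior times and let $\delta_1$ be the only nonzero mismatch, with both small enough that $\sum_t p_t\le 1$. The gap is then $(T-2)(\varepsilon+d_{\rm var})$. Neither coefficient $T$ in Theorem 1 can be lowered below $T-2$.

## Footnotes

¹ For a general state space, take rewards, rules and transitions to be measurable, and let $\delta_t$ be the total mass of the measure $|\mu_t-\mu_{\pi_{\rm ref},t}|$. For densities this is the integral of their absolute difference. The proofs are unchanged.

² We also recall an inductive treatment of PSDP in Bagnell's course notes on adaptive control and reinforcement learning, which we have not been able to compare with ours. An argument as short as the one given here may well be folklore.
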